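# Beyond Exclusion Rules: A Universality Theorem for Overlapping Groups in Pairwise Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In game-theoretic clustering the groups are the supports of the evolutionarily stable strategies (ESSs) of an affinity matrix, and they may overlap. Vickers and Cannings asked in 1988 which families of sets arise in this way. We show that this question encodes arbitrary systems of strict polynomial inequalities with integer coefficients. From such a system we build, in polynomial time, a family of sets of size at most 14. If the system is solvable, the family is exactly the collection of dominant sets of a symmetric nonnegative matrix with zero diagonal. If it is not, no real matrix, symmetric or otherwise, has an ESS on every member. Hence attainability is hard for the existential theory of the reals, no finite list of forbidden subfamilies decides which groups can coexist, and integer affinities may need exponentially many bits.

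## 1 Introduction

Every partition of a set of objects is the output of some pairwise clustering problem. The picture changes when groups may overlap. Torsello, Rota Bulò and Pelillo [20] proposed to report all the dominant sets [16] of a similarity matrix, viewed as ESSs of a game [19]. The expressive power of this model is determined by the families of sets that can occur as its output.

Evolutionary game theory calls these families *attainable patterns*, and the problem of describing them goes back to Vickers and Cannings [6, 21]. Some of the known results are exclusion rules. No support contains another [1], and the three edges of a triangle cannot all be supports [21]; see [13] for ecological counterparts. Others are constructions, based on the maximal cliques of a graph [6], on adding strategies [4, 5], or on composing games [3]. A characterization has remained open, and to our knowledge not even NP-hardness was known.

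Existing complexity results concern the forward problem, in which the game is given [2, 7]. Existing universality theorems for equilibria use three or more players [8, 22], so that polynomials can be written into the payoffs. In our problem there are two players and the whole matrix is unknown. Moreover, a dominant set survives every small perturbation of the matrix, so prescribing it imposes no equation. This distinguishes the problem from the study of zeros of copositive matrices [11], where all the points are global optima with the same value.

In this paper we prove a universality theorem in the spirit of Mnëv [15]. For every set $U\subseteq\mathbb R^d$ defined by finitely many strict integer polynomial inequalities, we give a family of groups of size at most 14 such that $d$ fixed ratios of differences of membership weights range exactly over $U$. The range is the same whether we allow all real matrices with an ESS on each group, or only similarity matrices with these dominant sets and no others. It follows that attainability is $\exists\mathbb R$-hard, and that deciding whether given groups can all be dominant sets of one similarity matrix is $\exists\mathbb R$-complete.

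The main new tool is an ordering principle for ESSs whose supports overlap heavily. It turns the combinatorics of the overlap into inequalities between weights, with no assumption on the matrix.

## 2 Dominant sets and patterns

Let $A$ be a real matrix indexed by a finite set, let $\Delta$ be the standard simplex on that set, and let $\sigma(x)$ be the support of a vector $x$. We write $e_a$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $J=\mathbf 1\mathbf 1^T$.

A point $x\in\Delta$ is an *ESS* if every other $y\in\Delta$ satisfies $y^TAx\le x^TAx$, and satisfies $y^TAy<x^TAy$ in case of equality. The *pattern* $\mathcal P(A)$ is the family of supports of the ESSs. We call a set $T$ *concave* if $z^TAz<0$ for every nonzero $z$ with $\sigma(z)\subseteq T$ and $\mathbf 1^Tz=0$. Subsets of concave sets are concave.

Two standard facts follow from the definition.

**(E1)** The support of an ESS is concave.

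**(E2)** Distinct ESSs $x,y$ satisfy $(x-y)^TA(x-y)>0$.

For (E1), test $x$ against $x+\varepsilon z$, noting that $(Ax)_a$ is constant on $\sigma(x)$. For (E2), write the expression as $(x-y)^TAx+(y-x)^TAy$. Both terms are nonnegative, and if the first were zero the second would be negative. Together, (E1) and (E2) show that each support carries at most one ESS.

Conversely, suppose that $\sigma(x)$ is concave, that $(Ax)_a=x^TAx$ on $\sigma(x)$, and that $(Ax)_a<x^TAx$ elsewhere. Then $x$ is an ESS, which we call *regular*. A *similarity matrix* is a symmetric nonnegative matrix with zero diagonal. Its *dominant sets* are the supports of its regular ESSs [16, 19], and the reader may take this as the definition.

We use two classical results [12]. Every ESS $x$ has a neighborhood in $\Delta$ on which $(x-y)^TAy>0$ for $y\ne x$. For symmetric $A$, the ESSs are the strict local maximizers of $x^TAx$ on $\Delta$. We also need a penalty argument, familiar for quadratic forms from [9].

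**Lemma 1.** *Let $f$ and $g\ge0$ be continuous on a compact set, with $f>0$ wherever $g=0$. Then $f+Kg>0$ for all large $K$.*

*Proof.* The open sets $\{f+Kg>0\}$ increase with $K$ and cover the compact set. ∎

For quadratic forms we apply the lemma on the unit sphere.

## 3 Ordering Overlapping Groups

If a set becomes concave when one element is removed, then the weight of that element orders all the ESSs inside the set. Any other way of making the set concave must reproduce the same order.

**Lemma 2.** *Let $b\in T$ and $D\subseteq T$, and suppose that $T\setminus\{b\}$ and $T\setminus D$ are concave. Then the ESSs supported in $T$ have distinct weights $x_b$. Moreover, there is a linear function $\ell(x)=\sum_{c\in D}\lambda_cx_c$ such that $x_b<y_b$ implies $\ell(x)<\ell(y)$ for any two of them.*

*Proof.* If two of them had $x_b=y_b$, their difference would contradict (E2). Consider the finitely many vectors $(y-x)/(y_b-x_b)$ with $x_b<y_b$. They lie in the affine space
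$$\{z:\ \sigma(z)\subseteq T,\ \mathbf 1^Tz=0,\ z_b=1\},$$
on which $z^TAz$ is a concave function. This function is positive at each of the vectors by (E2), so it is positive on their convex hull.

Since $T\setminus D$ is concave, no point of the hull vanishes on $D$. The projection of the hull to $\mathbb R^D$ is therefore a compact convex set that misses the origin, and some linear function is positive on it. ∎

We use the lemma through two gadgets. Fix a *core* $C=\{c_1,c_2,c_3,u,v\}$ and some further elements called *tokens*. Each token $p$ has the group $C\cup\{p\}$. Each gadget adds two new elements $h,h'$ and two groups.

- The *reversal gadget* $(p,q;b,c)$, for distinct tokens $p,q$ and distinct $b,c\in C$, has the groups
$$(C\setminus\{b\})\cup\{p,q,h,h'\},\qquad (C\setminus\{c\})\cup\{p,q,h,h'\}.$$
- The *sweep gadget* on a set $Q$ of four tokens has the groups
$$(C\setminus\{c_2\})\cup Q\cup\{h\},\qquad (C\setminus\{u,v\})\cup Q\cup\{h'\}.$$

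**Lemma 3.** *Suppose that $\mathcal P(A)$ contains the group of each token $p$, with ESS $x^p$.*

*(a) If it contains the groups of the reversal gadget $(p,q;b,c)$, then $(x^p_b-x^q_b)(x^p_c-x^q_c)<0$.*

*(b) If it contains the groups of the sweep gadget on $Q$, then some linear combination of $x^p_u$ and $x^p_v$ puts the tokens $p\in Q$ in the same strict order as $x^p_{c_2}$.*

*Both statements remain true if every element outside $C$ is replaced by two twins.*

*Proof.* (a) Apply Lemma 2 with $T=C\cup\{p,q,h,h'\}$ and $D=\{c\}$. On the ESSs supported in $T$, the weight $x_c$ is a strictly monotone function of $x_b$. One ESS of the gadget has $x_b=0<x_c$ and the other has $x_c=0<x_b$, so the function is decreasing.

(b) Apply Lemma 2 with $T=C\cup Q$, $b=c_2$ and $D=\{u,v\}$.

Only core elements are removed from $T$ in these arguments, so twins make no difference. ∎

## 4 Encoding Polynomial Inequalities

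### 4.1 Planar systems

A *planar system* has unknown points $P_1,\dots,P_N\in\mathbb R^2$, $N\ge2$, with coordinates $u(P_i)$ and $v(P_i)$. It has two kinds of constraints.

- A *comparison* is an inequality $u(P_i)<u(P_j)$ or $v(P_i)<v(P_j)$ with $i\ne j$.
- A *sweep* on four points requires that some linear function increase strictly along them, in the order of their indices. Different sweeps must use disjoint sets of points.

Let
$$U=\{X\in\mathbb R^d:\ F_1(X)>0,\dots,F_m(X)>0\},$$
where the $F_j$ are computed from $X_1,\dots,X_d$ and $1$ by a straight-line program of additions, subtractions and multiplications. Let $s$ be the number of operations plus $d+m$. Encoding arithmetic by ratios on a line is an idea used in [15, 18]. We need the following version.

**Lemma 4.** *One can build in polynomial time a planar system with $O(s)$ points and constraints, and with marked points $O,E,Y_k,Y_k'$ for $1\le k\le d$, such that every solution has $u(O)<u(E)$ and the vectors*
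$$\left(\frac{u(Y_k)-u(Y_k')}{u(E)-u(O)}\right)_{k=1}^d\tag{1}$$
*given by its solutions form exactly the set $U$. Rational points of $U$ come from rational solutions.*

*Proof.* By a *variable* we mean the first coordinate of a point created for that purpose. For variables $a_1<a_2\le a_3<a_4$, where equality means that the same variable is used twice, put
$$\rho(a)=\frac{a_4-a_3}{a_2-a_1}.$$
Whenever we use $\rho(a)$, we impose this ordering by comparisons.

*Comparing two ratios.* We first express the constraint $\rho(a)<\rho(a')$. Create three points with second coordinates $\gamma_1<\gamma_2<\gamma_3$, and let $\kappa=(\gamma_2-\gamma_1)/(\gamma_3-\gamma_2)$. Create four more points $(u_1,v_1),\dots,(u_4,v_4)$, impose a sweep on them, and require
$$a_1<u_1<u_2<a_2,\qquad u_4<a_3,\qquad a_4<u_3,$$
$$v_1<\gamma_2,\qquad \gamma_3<v_2,\qquad \gamma_1<v_4<v_3<\gamma_2 .$$
The three steps between consecutive points have signs $(+,+)$, $(+,-)$ and $(-,-)$. A linear function that is positive on all three must be a positive multiple of $u-\lambda v$ with $\lambda>0$. The sweep therefore holds if and only if
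$$\frac{u_3-u_4}{u_2-u_1}<\frac{v_3-v_4}{v_2-v_1}.$$
The left side exceeds $\rho(a)$ and the right side is less than $\kappa$. Both can be brought arbitrarily close to these bounds. Hence the four points can be placed if and only if $\rho(a)<\kappa$.

A sweep is unaffected by negating both coordinates. Applying the same construction to $a'$ and $\gamma$ with both axes negated therefore expresses $1/\rho(a')<1/\kappa$. Since $\kappa$ can be any positive number, the two constructions together express $\rho(a)<\rho(a')$.

*Arithmetic.* Create variables $o<u(O)<u(E)$. Solutions are invariant under translation and positive scaling, so we normalize $u(O)=0$ and $u(E)=1$. Comparing $\rho(o,0,x,z)$ with $\rho(o,0,0,y)$ compares $z$ with $x+y$, under the side conditions $0<x<z$ and $y>0$. Comparing $\rho(0,x,x,z)$ with $\rho(0,1,1,y)$ compares $z$ with $xy$, under the side conditions $0<x<z$ and $y>1$.

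Write $X_k=u(Y_k)-u(Y_k')$, with both terms required to exceed $1$. Write $1=3-2$, where $2=1+1$ and $3=2+1$. Every node of the program can now be represented as a difference, by rules such as
$$(x-x')(y-y')=(xy+x'y')-(xy'+x'y).$$
This gives a program of length $O(s)$ with only additions and multiplications. All its nodes other than the constant $1$ exceed $1$, and that constant is never multiplied. Each condition $F_j>0$ becomes $f_j<f_j'$ for two distinct nodes.

For each computed node $z=x\circ y$, create variables $z^-,z^+$ and impose
$$z^-<x^-\circ y^-,\qquad z^+>x^+\circ y^+ .$$
For inputs and for $1$, both superscripts denote the variable itself. Finally impose $f_j^+<(f_j')^-$.

In any solution all these variables are positive, so induction gives $z^-\le z\le z^+$ at every node. Thus $X\in U$. Conversely, if $X\in U$, choose the $z^\pm$ in program order, close to the true values. The side conditions and the final comparisons hold strictly at the true values, so they continue to hold. All choices can be rational when $X$ is. ∎

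### 4.2 The family of groups

Let $\Pi$ be a planar system with $N$ points. Take tokens $p_1,\dots,p_N$ and $r_1,\dots,r_{N-1}$. Put
$$t_1=(-2,1,1),\qquad t_2=(1,-2,1),\qquad t_3=(1,1,-2),$$
and assign the reference vectors $\omega(p_i)=it_1$ and $\omega(r_i)=it_1-t_3$. Call $(p,q)$ an *edge of type $k$* if $\omega(q)-\omega(p)=t_k$.

Since $t_1+t_2+t_3=0$, the edges form a strip of triangles $p_ip_{i+1}r_i$ and $r_ir_{i+1}p_{i+1}$. Each triangle is a directed cycle with one edge of each type, and consecutive triangles share an edge. Add the following gadgets.

1. For each edge $(p,q)$ of type $k$, add the two reversal gadgets $(p,q;c_k,c_l)$ with $l\ne k$.
2. For each comparison $u(P_i)<u(P_j)$, add the reversal gadget $(p_i,p_j;c_1,u)$ if $i<j$, and $(p_i,p_j;c_2,u)$ if $i>j$. Treat comparisons of $v$ in the same way.
3. For each sweep, add the sweep gadget on the corresponding tokens.

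Let $I$ be the set of tokens and gadget elements. The family $\mathcal F(\Pi)$ consists of all token and gadget groups, with every element of $I$ replaced by two twins, together with $|I|+1$ disjoint *auxiliary pairs* of new elements. Its members have sizes $2$, $7$, $12$, $13$ or $14$.

For the system of Lemma 4, let $\Phi(A)$ be the vector (1) with each $u(P_i)$ replaced by the weight $x^{p_i}_u$.

**Theorem 1.** *Let $\Pi$ be the planar system built from $U$ in Lemma 4. The family $\mathcal F=\mathcal F(\Pi)$ is computable in polynomial time and consists of $O(s)$ sets of size at most $14$.*

*(a) If $A$ is any real matrix with $\mathcal F\subseteq\mathcal P(A)$, then $\Phi(A)\in U$.*

*(b) For every $X\in U$ there is a similarity matrix $A$ with $\mathcal P(A)=\mathcal F$ and $\Phi(A)=X$. All its ESSs are regular, so $\mathcal F$ is exactly its family of dominant sets. If $X$ is rational, $A$ can be taken to have integer entries.*

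The theorem follows from Lemma 4 and the next two propositions, because (1) is unchanged by invertible affine maps of the first coordinate. The propositions hold for every planar system.

**Proposition 1.** *Suppose that $\mathcal P(A)$ contains the token and gadget groups of $\mathcal F(\Pi)$. Then, for some $\tau\in\{1,-1\}$, the points $P_i=\tau(x^{p_i}_u,x^{p_i}_v)$ solve $\Pi$.*

*Proof.* Let $(p,q)$ be an edge of type $k$. By Lemma 3(a), the signs of $x^q-x^p$ at $c_1,c_2,c_3$ are those of $t_k$ or those of $-t_k$. Call the edge positive or negative accordingly.

Suppose that, in some triangle, the edge of type $k$ disagrees with the other two. Then all three differences have the same sign at $c_k$, although they sum to zero. This is impossible, so all edges of the strip have a common sign $\tau$.

It follows that $\tau x^{p_i}_{c_1}$ decreases with $i$ and $\tau x^{p_i}_{c_2}$ increases with $i$. Lemma 3(a) now gives the comparisons, and Lemma 3(b) gives the sweeps. ∎

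**Proposition 2.** *For every solution of $\Pi$ there is a similarity matrix with pattern $\mathcal F(\Pi)$, all of whose ESSs are regular, such that the points $(x^{p_i}_u,x^{p_i}_v)$ arise from the $P_i$ by a common positive scaling and translation. If the solution is rational, the matrix can be taken to have integer entries.*

## 5 Building the Similarity Matrix

This section proves Proposition 2. Twins are introduced only in the last step, and we begin on the set $V=C\cup I$.

The groups correspond to the elements of $I$. A token corresponds to its own group, and $h,h'$ correspond to the first and second groups of their gadget. Write the group of $i\in I$ as
$$S_i=(C\setminus D_i)\cup N_i,\qquad D_i\subseteq C,\quad i\in N_i\subseteq I .$$
By inspection,
$$j\in N_i\ \Longrightarrow\ N_j\subseteq N_i.\tag{2}$$

### 5.1 Payoffs between groups

For each token $p$, define $\zeta^p\in\mathbb R^C$ as follows. Its entries at $c_1,c_2,c_3$ are $\omega(p)$. Its entries at $u,v$ are the coordinates of $P_i$ if $p=p_i$, and are zero if $p=r_i$. After a common positive scaling and translation, all entries lie in $(1,2)$. Since the $P_i$ solve $\Pi$, every reversal gadget $(p,q;b,c)$ satisfies
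$$(\zeta^p_b-\zeta^q_b)(\zeta^p_c-\zeta^q_c)<0.\tag{3}$$

For each sweep gadget, choose a linear combination $\ell^p$ of $\zeta^p_u,\zeta^p_v$ that increases along its tokens. Scale it so that
$$\chi_{pq}=(\zeta^p_{c_2}-\zeta^q_{c_2})(\ell^p-\ell^q)-1$$
is positive for distinct tokens $p,q$ of the gadget. For all other pairs of distinct tokens put $\chi_{pq}=1$.

Let $0<\delta\le1/20$ and $\eta>0$. For a token $p$, put $z^p=\delta\zeta^p$ and $g_p=0$. For a gadget element $h$, let $z^h\in\mathbb R^C$ be $0$ on $D_h$ and $1/10$ elsewhere, and put $g_h=1$. Write $z^j(D)=\sum_{c\in D}z^j_c$, so that $z^j(C)\le1/2$. Define a symmetric matrix on $I$ by
$$H_{ij}=H_{ji}=\begin{cases}g_i-z^j(D_i)/\delta&\text{if } j\in N_i,\\ -\eta\chi_{ij}&\text{if $i,j$ are distinct tokens},\\ -1/\delta&\text{for all remaining pairs.}\end{cases}$$
The only distinct $i,j$ with both $j\in N_i$ and $i\in N_j$ are the two new elements of a reversal gadget, and there the two prescriptions agree.

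We have
$$R_{ij}:=g_i-z^j(D_i)/\delta-H_{ij}>0\qquad(j\notin N_i).\tag{4}$$
Indeed, if $i\in N_j$, then $i$ is a token and $R_{ij}=z^i(D_j)/\delta-1>0$. The other two cases are immediate. From (4) and the first line of the definition of $H$,
$$H_{ii}=g_i,\qquad H_{ij}<g_i\quad(j\ne i).\tag{5}$$

**Lemma 5.** *One can choose $\delta$ and $\eta$ so that, for every $i\in I$, we have $\alpha^TH\alpha<0$ for all nonzero $\alpha$ supported in $N_i$ that satisfy*
$$\sum_j\alpha_j=0,\qquad \sum_j\alpha_jz^j_c=0\quad(c\in D_i).$$

*Proof.* For a token there is no such $\alpha$. Let $i$ be a gadget element, and let $\beta\ne0$ be the restriction of $\alpha$ to $N_i\setminus\{i\}$. Then $\alpha_i=-\sum_j\beta_j$, and the constraints give $\sum_jH_{ij}\beta_j=\sum_j\beta_j$. Hence
$$\alpha^TH\alpha=\beta^TH\beta-\Big(\sum_j\beta_j\Big)^2.\tag{6}$$
Write $Z_c=\sum_p\beta_p\zeta^p_c$, where the sum is over the tokens of the gadget.

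Consider a reversal gadget $(p,q;b,c)$. By symmetry we may take $i=h$. The constraint at $b$ gives $\beta_{h'}=-10\delta Z_b$, so $(\beta_p,\beta_q)\ne0$. Substituting in (6),
$$\alpha^TH\alpha=-(\beta_p+\beta_q)^2+20\delta Z_bZ_c-2\eta\chi_{pq}\beta_p\beta_q .$$
When $\beta_p+\beta_q=0$, we have $Z_bZ_c<0$ by (3). By Lemma 1, the first two terms form a negative definite form in $(\beta_p,\beta_q)$ for all small $\delta$. Fix a $\delta$ that works for all reversal gadgets. The whole form is then negative definite for all small $\eta$.

For a sweep gadget, (6) reads
$$\alpha^TH\alpha=-\eta\sum_{p\ne q}\chi_{pq}\beta_p\beta_q-\Big(\sum_p\beta_p\Big)^2 .$$
When $\sum_p\beta_p=0$,
$$\sum_{p\ne q}\chi_{pq}\beta_p\beta_q=\|\beta\|^2-2Z_{c_2}\sum_p\beta_p\ell^p=\|\beta\|^2 .$$
The last equality holds because the constraints give either $Z_{c_2}=0$ or $Z_u=Z_v=0$. Lemma 1 gives the claim for all small $\eta$. ∎

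### 5.2 Making the groups stable

Regard $\mathbb R^C$ as a subspace of $\mathbb R^V$. For small $\varepsilon>0$, the point
$$x^i=z^i+(1-z^i(C))\,e_i+\varepsilon\sum_{j\in N_i\setminus\{i\}}(e_j-e_i)$$
lies in $\Delta$ and has support $S_i$. We fix $\varepsilon$ so small that the following three properties hold. Each holds at $\varepsilon=0$ and persists by continuity.

(i) The vectors $e_c$ for $c\in C$ and $x^i$ for $i\in I$ form a basis of $\mathbb R^V$.

(ii) The linear map $L$ defined by $Le_c=e_c$ and $Lx^i=0$ satisfies $\|Le_i\|<1$ for $i\in I$. At $\varepsilon=0$ we have $Le_i=-z^i/(1-z^i(C))$, whose norm is at most $\sqrt5/5$.

(iii) For each $i$, the square system
$$\sum_{k\in I\setminus N_i}w^i_kx^j_k=R_{ij}\qquad(j\in I\setminus N_i)$$
has a positive solution. At $\varepsilon=0$ it is diagonal with positive coefficients, and its right side is positive by (4).

Extend $w^i$ to $V$ by the value $1/\delta$ on $D_i$ and $0$ on $S_i$. Then
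$$(w^i)^Tx^j=g_i-H_{ij}\qquad\text{for all } j\in I.$$
For $j\notin N_i$ this is (iii), and for $j\in N_i$ it follows from (2).

Define a symmetric matrix $B$ by its values on the basis in (i):
$$e_c^TBe_{c'}=0,\qquad e_c^TBx^i=g_i-w^i_c,\qquad (x^j)^TBx^i=H_{ij}.$$
Then $Bx^i=g_i\mathbf 1-w^i$, since both sides have the same inner product with every basis vector. Put
$$A_K=B+K(J-L^TL).$$
We obtain
$$A_Kx^i=(K+g_i)\mathbf 1-w^i .$$
Thus the elements of $S_i$ earn $K+g_i$ against $x^i$, and all other elements earn less.

To check concavity, let $y\ne0$ be supported in $S_i$ with $\mathbf 1^Ty=0$. Then $y^TA_Ky=y^TBy-K\|Ly\|^2$. By (i) and (2), the $e_c$ and the $x^j$ with $j\in N_i$ form a basis of $\mathbb R^{C\cup N_i}$. So if $Ly=0$, then $y=\sum_{j\in N_i}\alpha_jx^j$ with $\alpha$ as in Lemma 5, and $y^TBy=\alpha^TH\alpha<0$. By Lemma 1, $S_i$ is concave for all large $K$.

The diagonal entries of $A_K$ on $C$ are zero. By (ii), every other entry tends to $+\infty$ with $K$. Fix $K_0>0$ such that, for all $K\ge K_0$, these entries are positive and every $x^i$ is a regular ESS.

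### 5.3 Removing all other groups

The matrix $A_K$ may have further ESSs. Broom [4] and Torsello, Rota Bulò and Pelillo [20] remove an ESS by adding a strategy that invades it. We adapt this idea so that $|I|+1$ invaders suffice and the matrix remains symmetric.

Choose open neighborhoods $\Omega_i$ of $x^i$ in $\Delta$ such that $(x^i-y)^TA_{K_0}y>0$ for $y\in\Omega_i\setminus\{x^i\}$. For $K\ge K_0$,
$$(x^i-y)^TA_Ky=(x^i-y)^TA_{K_0}y+(K-K_0)\|Ly\|^2 .$$
So every unwanted ESS of $A_K$ lies in the compact set $W=\Delta\setminus\bigcup_i\Omega_i$, which does not depend on $K$.

Define vectors $\xi_i$ by the expansion $y=Ly+\sum_i(\xi_i^Ty)\,x^i$, and let $\varphi=\sum_ig_i\xi_i$. The function
$$G(y)=\|Ly\|^2+\max\Big(0,\ \max_i(-\xi_i^Ty)\Big)$$
vanishes on $\Delta$ only at convex combinations $y=\sum_i\alpha_ix^i$. At such a point of $W$, at least two coefficients are positive, so (5) gives
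$$\varphi^Ty-y^TBy=\sum_{i,j}\alpha_i\alpha_j(g_i-H_{ij})>0 .$$
By Lemma 1 and compactness, there are $\Lambda,\nu>0$ with $\varphi^Ty-y^TBy+\Lambda G(y)>\nu$ on $W$. Put
$$\psi_0=\varphi-\nu\mathbf 1,\qquad \psi_i=\psi_0-\Lambda\xi_i\quad(i\in I).$$
Fix $K\ge\max(K_0,\Lambda)$ such that all the vectors $K\mathbf 1+\psi_k$ are positive. Then
$$K+\psi_k^Tx^i<K+g_i\quad\text{for all }k,i,\qquad \max_k\,(K+\psi_k^Ty)>y^TA_Ky\quad\text{for }y\in W.\tag{7}$$

For each $k\in\{0\}\cup I$, add an auxiliary pair $\{l_k,l_k'\}$. The similarities between $l_k$ and $V$ are given by $K\mathbf 1+\psi_k$. The similarity between $l_k$ and $l_k'$ is a number $\Gamma$ larger than all other entries. All remaining new entries are zero. Call the resulting symmetric matrix $\hat A$.

By (7), every $x^i$ remains a regular ESS. The midpoint of each auxiliary pair is also a regular ESS. We claim that there are no other ESSs when $\Gamma$ is large.

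If an ESS uses $l_k'$, its support lies in $\{l_k,l_k'\}$, because no other pair containing $l_k'$ is concave. The pure strategy $l_k'$ is invaded by $l_k$, so this ESS is the midpoint.

An ESS that uses no $l_k'$ is an ESS of the submatrix obtained by deleting all the $l_k'$. This submatrix does not depend on $\Gamma$ and has finitely many ESSs $y$. Choose $\Gamma$ so large that $\Gamma y_{l_k}>y^T\hat Ay$ for each of them and each $k$ with $y_{l_k}>0$. Every such $y$ is then invaded by $l_k'$.

The remaining candidates are ESSs of $A_K$. By (7), all of them except the $x^i$ are invaded by some $l_k$. This proves the claim.

### 5.4 Clearing the diagonal

The matrix $\hat A$ is symmetric and nonnegative. Its diagonal is positive on $I$ and zero elsewhere. Replace each $i\in I$ by twins $i^1,i^2$. Give them zero diagonal entries and mutual similarity $2\hat a_{ii}$, and let them inherit all other similarities from $i$. This gives a similarity matrix $A$.

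If $\bar y$ is obtained from $y$ by merging twins, then
$$y^TAy=\bar y^T\hat A\bar y-\sum_{i\in I}\hat a_{ii}\,(y_{i^1}-y_{i^2})^2 .$$
Hence the strict local maximizers for $A$ are exactly those for $\hat A$, with each weight split equally between twins. At such a point every element earns the same payoff as before, so regularity is preserved. Thus $\mathcal P(A)=\mathcal F(\Pi)$.

The core weights of the ESS of a token $p$ are $\delta\zeta^p$, as required. If the solution of $\Pi$ is rational, every parameter above can be chosen rational, and clearing denominators gives an integer matrix. This proves Proposition 2, and with it Theorem 1. ∎

## 6 Consequences

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP. Solvability of a system of strict integer polynomial inequalities is $\exists\mathbb R$-complete; see [17] and [14, Proposition 3.5].

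**Corollary 1.** *Consider families $\mathcal F$ of sets of size at most $14$.*

*(a) Deciding whether $\mathcal F=\mathcal P(A)$ for some $A$ is $\exists\mathbb R$-hard, and so is deciding whether $\mathcal F\subseteq\mathcal P(A)$ for some $A$. This holds whether $A$ ranges over all real matrices, symmetric matrices, or similarity matrices. Deciding whether $\mathcal F$ is exactly the family of dominant sets of a similarity matrix is also $\exists\mathbb R$-hard.*

*(b) Deciding whether all members of $\mathcal F$ are dominant sets of one similarity matrix is $\exists\mathbb R$-complete.*

*Proof.* For the family of Theorem 1, each of these questions has a positive answer exactly when $U\ne\emptyset$.

For membership in (b), quantify over the matrix and over one point for each set. The payoff conditions for a regular ESS are polynomial. Concavity is the negative definiteness of the quadratic form in a fixed basis of the zero-sum vectors on the set. It is certified by a Cholesky factor, with positive diagonal, of the negated form. The resulting sentence has polynomial size. ∎

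So, unless $\mathrm{NP}=\exists\mathbb R$, attainable patterns do not all have short certificates that can be checked in polynomial time. The next two statements need no complexity assumption.

**Corollary 2.** *For every $k\ge1$ there is a family of sets of size at most $12$ that lies in the pattern of no real matrix, although any $k$ of its members are dominant sets of a common similarity matrix. Hence no finite list of forbidden subfamilies characterizes the groups that can coexist.*

*Proof.* Let $\Pi$ be the system $u(P_1)<u(P_2)<\dots<u(P_{k+1})<u(P_1)$, and take the token and gadget groups of $\mathcal F(\Pi)$. By Proposition 1 they lie in no pattern. Any $k$ of them avoid the gadget of some comparison. Deleting that comparison leaves a solvable system, to which Proposition 2 applies. ∎

Repeated squaring gives an analogue of the large-coordinate phenomenon for point configurations [10].

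**Corollary 3.** *For arbitrarily large $n$ there is a family $\mathcal F$ on $n$ elements that is exactly the family of dominant sets of an integer similarity matrix, but such that every integer matrix $A$ with $\mathcal F\subseteq\mathcal P(A)$ has an entry with $2^{\Omega(n)}$ bits.*

*Proof.* Apply Theorem 1 to the inequalities $X_1>2$ and $X_{k+1}>X_k^2$ for $1\le k<d$. Then $n=O(d)$. Part (b) gives an integer realization, and part (a) gives $\Phi(A)_d>2^{2^{d-1}}$.

Suppose the entries of $A$ have absolute value at most $M\ge1$. The ESS on a token group $S$ and its payoff $\lambda$ solve the $8\times8$ system $A_{SS}x=\lambda\mathbf 1$, $\mathbf 1^Tx=1$. This system is nonsingular by (E1). Each weight is therefore a fraction with denominator at most $8!\,M^8$. Two distinct weights of this kind differ by at least $(8!\,M^8)^{-2}$, so $\Phi(A)_d\le(8!\,M^8)^2$. It follows that $\log M=2^{\Omega(n)}$. ∎

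## 7 Conclusions

We have shown that the overlap among groups of at most 14 elements can impose any system of strict integer polynomial inequalities on ratios of differences of their membership weights. The obstruction applies to all real payoff matrices, while the matching construction uses only similarity matrices. The attainability problem of Vickers and Cannings is therefore at least as hard as the existential theory of the reals.

Three questions remain. For exact attainability we prove hardness but not membership in $\exists\mathbb R$, since the absence of further ESSs is a universal condition. We have not determined the smallest group size at which hardness begins. Finally, Theorem 1 maps the space of realizations onto $U$, but it does not determine the homotopy type of that space.
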